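# Free Energy Expression of Capacity for Channels with Completely Monotone Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary channels in which the input 0 always produces the output 0, while a transmitted pulse is received with a probability that depends on all previous outputs. Suppose this probability is a completely monotone function of those outputs. We prove that, at every block length, the information capacities with and without feedback both equal the logarithm of an explicit partition function. The noise level and the length and strength of the memory are arbitrary. For networks built from a continuous link function, with arbitrary gains and nonnegative weights, complete monotonicity of the link is also necessary for feedback to be useless in every network. We prove a coding theorem with strong converse, treat a constraint on the mean number of received pulses, and evaluate Gallager's function exactly. In continuous time we obtain the peak-limited capacity of inhibitory spiking networks without dark current, including the Poisson channel with any nondecreasing recovery function. For memory graphs of bounded degree, the formula persists under small two-sided noise. The same method gives a closed form for the capacity of a two-dimensional Binary State Symmetric Channel with crossover probabilities at most 1/40.

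## I. Introduction

Two facts govern the Discrete Memoryless Channel (DMC). Its capacity is $\max_{P_A}I(A;B)$ [1], and feedback does not increase it [2]. For a channel with memory one has instead the two quantities

$$C_n^{noFB}=\max_{P_{A^n}}I(A^n;B^n),\qquad C_n^{FB}=\max_{\{P_{A_i|A^{i-1},B^{i-1}}\}}I(A^n\to B^n),$$

where $I(A^n\to B^n)=\sum_i I(A^i;B_i|B^{i-1})$ is directed information [3]. In general they differ, and each is an optimization whose dimension grows exponentially in $n$.

Kourtellaris, Charalambous and Tzortzis [4] asked when the two facts survive if the channel remembers its previous outputs. They formulated the problem for memory of any length, and analyzed unit memory and the Binary State Symmetric Channel (BSSC). With feedback, the encoder sees the state of such a channel and dynamic programming applies. Without feedback, the state is hidden from the encoder, and few capacities are known.

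Our objective is to solve the problem without feedback for a class of channels whose memory may be both long and strong. In this class, received pulses inhibit later pulses, as in photon counters and refractory neurons.

### A. Main Results and Methodology

Consider the binary channel

$$\mathbf P(B_i=1\mid a^i,b^{i-1})=a_i\,p_i(b^{i-1}),\qquad i=1,\dots,n. \tag{1}$$

It has *Completely Monotone Inhibition* (CMI) if each $p_i$ is a nonnegative combination of the functions $\prod_{j\in S}(1-b_j)$, $S\subseteq\{1,\dots,i-1\}$. Equivalently, a random set of earlier times is drawn independently at each use. The pulse is suppressed if a pulse was received at any of these times, and it may also be lost outright.

First, we show that every CMI channel satisfies

$$C_n^{noFB}=C_n^{FB}=\log\sum_{b^n}\ \prod_{i:\,b_i=1}\omega\big(p_i(b^{i-1})\big),\qquad \omega(p)=p(1-p)^{(1-p)/p} \tag{2}$$

(Theorem III.1). No optimization remains. For a time-invariant CMI channel started at rest, the operational capacity is the growth rate of this sum, that is, the free energy of a lattice gas. There are corresponding formulas under a pulse cost and for Gallager's function (Theorems III.2 and III.4).

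Second, we show that the hypothesis is sharp in the following sense. Let $f:[0,\infty)\to[0,1]$ be continuous with $f(0)>0$. Feedback is useless for all channels with $p_i=c_if(\sum_{j<i}h_{ji}b_j)$, $0<c_i\le1$, $h_{ji}\ge0$, if and only if $f$ is a mixture of decaying exponentials (Theorem III.3).

Third, we pass to continuous time (Theorem IV.1). Consider a Poisson channel with peak intensity $\lambda$ and no dark current. Suppose its sensitivity at time $t$ after the last count is $r(t)\in[0,1]$, with $r$ nondecreasing and not identically zero. Its capacity, with or without feedback, is the positive root of

$$\frac{\lambda}{e}\int_0^\infty r(t)e^{-Ct}\,dt=1. \tag{3}$$

Fourth, we allow errors in both directions on memory graphs of bounded degree, under smallness assumptions (Theorem V.1). This gives a closed form for a two-dimensional BSSC with crossover probabilities at most $1/40$.

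The method is to identify a Gibbs distribution that is the ideal output, and to apply the inverse of the channel to it. The result is a signed input distribution without feedback. The difficulty is to show that it is nonnegative. We do so by summing out the outputs from last to first, and showing that the partial sums never leave the cone of completely monotone functions.

### B. Relation to the Literature

Chen and Berger [5] characterized the feedback capacity of channels with unit memory on the outputs. The closest work to ours is that of Permuter, Asnani and Weissman [6] and of Zhang, Chen and Wang [7]. The former showed that feedback is useless for a symmetric binary unit memory channel, equivalent to the BSSC. The latter showed the same for unit memory channels sufficiently close to a surjective memoryless channel. The strategy of reproducing the optimal feedback output by inverting the channel is due to [6]. Both papers prove nonnegativity by bounding ratios of input probabilities across the finitely many states. Our cone argument needs neither a finite state space nor weak memory. Theorem V.1(a) extends the equal-alphabet case of [7] to all memory graphs of bounded degree.

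The capacity $\lambda/e$ of the Poisson channel without memory or dark current is due to Kabanov [8] and Davis [9], and its reliability function to Wyner [10]. Dead time was studied by Teich and Cantor [11] and, mainly at low power, by Wang [12]. Eckford and Thomas [13] solved a two-state receptor channel in which only one state responds to the input, so that independent inputs are optimal. Under gradual recovery or mutual inhibition, many states respond to the same input in different ways. We know of no earlier exact capacity without feedback for these models.

Our weights are a state-by-state form of Muroga's solution for nonsingular DMCs [14]. Completely monotone set functions go back to Choquet [15]. The function $e^{\ell}$ in Lemma III.1 is a Stolarsky mean, which is known to be operator monotone [16]. Removing weak independent noise from a Markov random field, a source coding relative of Section V, was studied by Hajek and Berger [17].

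Section II gives the formulation. Section III treats CMI channels, Section IV gives applications, and Section V treats two-sided noise. Longer proofs are in the appendices.

## II. Formulation & Preliminary Results

### A. Notation and Definitions

Logarithms are natural, $H$ is the binary entropy function, and $|b^n|$ is the number of ones in a binary word.

A channel on finite alphabets is a sequence of kernels $W_i(b|a,s)$, where $s=b^{i-1}$. Initial data are fixed and absorbed into the kernels. We write $W(b^n|a^n)=\prod_iW_i(b_i|a_i,b^{i-1})$. For $0<\epsilon<1$, let $M^{noFB}(\epsilon)$ and $M^{FB}(\epsilon)$ be the largest numbers of equiprobable messages that can be sent in $n$ uses with average error at most $\epsilon$.

**Definition II.1 (Weights).** Nonnegative functions $w_i(b|s)$ are *weights* for the channel if

$$\sum_bW_i(b|a,s)\log\frac{W_i(b|a,s)}{w_i(b|s)}=0\qquad\text{for all }i,a,s. \tag{4}$$

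We put

$$w(b^n)=\prod_iw_i(b_i|b^{i-1}),\qquad Z=\sum_{b^n}w(b^n),\qquad \mu=w/Z, \tag{5}$$

and let $v$ be any upper bound on $\sum_i\max_{a,s}\sum_bW_i\log^2(W_i/w_i)$.

If the matrix $W_i(\cdot|\cdot,s)$ is invertible, then (4) is a linear system that determines $\log w_i(\cdot|s)$ uniquely.

### B. Capacity with Feedback

**Lemma II.1.** Let $L=\log[W(B^n|A^n)/w(B^n)]$. For every input, with or without feedback, $\mathbf EL=0$, $\mathbf EL^2\le v$, and

$$I(A^n\to B^n)=\log Z-D(P_{B^n}\|\mu). \tag{6}$$

*Proof.* By (4), the $n$ terms of $L$ are martingale differences. This gives the first two statements. Moreover,

$$I(A^n\to B^n)=\mathbf E\log\frac{W(B^n|A^n)}{P_{B^n}(B^n)}=\mathbf EL+\log Z-D(P_{B^n}\|\mu).\qquad\blacksquare$$

### C. Feedback Versus No Feedback

**Theorem II.1 (Coding theorem).** Suppose an input distribution without feedback induces the output distribution $\mu$. Then $C_n^{noFB}=C_n^{FB}=\log Z$, and

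$$\log Z-\sqrt{\tfrac{2v}{\epsilon}}-\log\tfrac2\epsilon\ \le\ \log M^{noFB}(\epsilon)\ \le\ \log M^{FB}(\epsilon)\ \le\ \log Z+\sqrt{\tfrac{2v}{1-\epsilon}}+\log\tfrac2{1-\epsilon}. \tag{7}$$

*Proof.* Without feedback, directed and mutual information agree, so the first statement follows from (6).

Under the given input, the information density is $\log Z+L$. Random coding with threshold decoding at level $\log Z-\gamma$ has error at most $\mathbf P(L<-\gamma)+(M-1)e^\gamma/Z$. Take $\gamma=\sqrt{2v/\epsilon}$ and $M=\lceil\epsilon Ze^{-\gamma}/2\rceil$, and apply Chebyshev's inequality.

For a feedback code, the probability of $b^n$ given the message is $Ze^L\mu(b^n)$. Summing over the disjoint decoding sets gives $1-\epsilon\le\mathbf P(L>\gamma)+Ze^\gamma/M$. Take $\gamma=\sqrt{2v/(1-\epsilon)}$. ∎

The next lemma constructs a candidate input. It does not require (4).

**Lemma II.2 (Signed input).** Let $w_i\ge0$ define $Z>0$ and $\mu$ by (5). Suppose real functions $Q_i$ satisfy

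$$\sum_aQ_i(a,b|s)W_i(b'|a,s)=w_i(b|s)\mathbf 1\{b=b'\}. \tag{8}$$

For a fixed word $a^n$, define

$$F_n=1,\qquad F_{i-1}(b^{i-1})=\sum_{b_i}Q_i(a_i,b_i|b^{i-1})F_i(b^i),\qquad \pi(a^n)=F_0/Z. \tag{9}$$

If $F_0\ge0$ for every $a^n$, then $\pi$ is a probability distribution that induces $\mu$.

*Proof.* We have $Z\pi(a^n)=\sum_{b^n}\prod_iQ_i(a_i,b_i|b^{i-1})$. Hence

$$Z\sum_{a^n}\pi(a^n)W(\tilde b^n|a^n)=\sum_{b^n}\prod_i\sum_aQ_i(a,b_i|b^{i-1})W_i(\tilde b_i|a,\tilde b^{i-1}).$$

If $b^n\ne\tilde b^n$, the factor at the first disagreement vanishes by (8). The remaining term is $w(\tilde b^n)$. Summing over $\tilde b^n$ gives $\sum\pi=1$. ∎

## III. Completely Monotone Inhibition: Sufficient and Necessary Conditions

**Definition III.1.** Let $\mathcal K_m$ be the set of functions on $\{0,1\}^m$ of the form

$$\sum_{S\subseteq\{1,\dots,m\}}c_S\prod_{j\in S}(1-b_j),\qquad c_S\ge0.$$

Thus $\mathcal K_0=[0,\infty)$. Channel (1) is *CMI* if $p_i\in\mathcal K_{i-1}$ for all $i$. It is *time-invariant* if $p_{i+1}(0,s)=p_i(s)$ for all $i$ and $s$. This describes a stationary rule started with no pulses in its past.

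The set $\mathcal K_m$ is a closed convex cone. It contains the nonnegative constants and is closed under products. Therefore it has the following property.

**(P)** If $F\in\mathcal K_m$ takes values in $[0,1]$, and $\varphi$ is a power series with nonnegative coefficients converging on $[0,1]$, then $\varphi(F)\in\mathcal K_m$.

The following functions belong to $\mathcal K_m$, as do their products and mixtures.

1. *Multiplicative inhibition.* These are the functions $\prod_j\theta_j^{b_j}$ with $\theta_j\in[0,1]$, since $\theta^b=\theta+(1-\theta)(1-b)$.

2. *Refractoriness.* Let $r\ge0$ be bounded and nondecreasing, and let $b_j$ record a pulse at time $t_j$, where $t_1<\dots<t_m<t$. Consider $r$ evaluated at the time since the last pulse, with value $r(\infty)$ if there is none. With $r_j=r(t-t_j)$ and $r_0=r(\infty)$, this function equals
$$r_m+\sum_{j=1}^m(r_{j-1}-r_j)\prod_{l\ge j}(1-b_l).$$

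### A. The Optimal Input Distribution

We carry a parameter $\alpha\in(0,1]$. Capacity needs only $\alpha=1$, and the other values give error exponents. Define

$$q_\alpha(p)=1-(1-p)^\alpha,\qquad u_\alpha(p)=\begin{cases}\big(q_\alpha(p)/p\big)^{\alpha/(1-\alpha)},&\alpha<1,\\ (1-p)^{(1-p)/p},&\alpha=1,\end{cases}$$

$$G_\alpha=(1-q_\alpha)u_\alpha,\qquad \omega_\alpha=q_\alpha u_\alpha,$$

all extended by continuity to $[0,1]$. In particular, $\omega_1=\omega$, $G_1(p)=(1-p)^{1/p}$, and $u_1(0)=G_1(0)=1/e$.

**Lemma III.1.** The functions $u_\alpha$ and $1-G_\alpha$ are power series in $p$ with nonnegative coefficients, converging on $[0,1]$.

*Proof.* For $y\in\mathbb C\setminus(-\infty,0]$, using principal branches, put

$$\ell(y)=\frac1{\alpha-1}\log\int_0^1(1-t+ty)^{\alpha-1}dt\quad(\alpha<1),\qquad \ell(y)=\int_0^1\log(1-t+ty)\,dt\quad(\alpha=1).$$

Let $\arg y=\theta\in[0,\pi)$. Every point $1-t+ty$ has argument in $[0,\theta]$. For $\alpha<1$, the integrand therefore lies in the sector $-(1-\alpha)\theta\le\arg\le0$. This sector has opening less than $\pi$, so the integral is a nonzero point of it. In both cases $0\le\operatorname{Im}\ell(y)\le\theta$. The lower half-plane is symmetric, so $\ell$ is analytic on the slit plane.

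Hence the functions

$$\varphi_1(y)=e^{\ell(y)},\qquad \varphi_2(y)=e^{\alpha(\log y-\ell(y))}$$

are analytic on the slit plane, are positive on $(0,\infty)$, and have nonnegative imaginary part in the upper half-plane. By the Nevanlinna representation [18, Theorem 6.2], every such function has the form

$$c+c'y+\int_{(0,\infty)}\frac{y}{y+t}\,\sigma(dt),\qquad c,c'\ge0,\ \sigma\ge0.$$

Now $\varphi_1(1)=\varphi_2(1)=1$, and

$$\frac{1-p}{1-p+t}=\frac1{1+t}-\sum_{k\ge1}\frac{t\,p^k}{(1+t)^{k+1}}.$$

So $1-\varphi_1(1-p)$ and $1-\varphi_2(1-p)$ are power series with nonnegative coefficients on $[0,1)$.

Evaluating the integrals that define $\ell$ gives

$$u_\alpha(p)=c_\alpha\,\varphi_1(1-p)^{-\alpha},\qquad G_\alpha(p)=c_\alpha\,\varphi_2(1-p),$$

where $c_\alpha=\alpha^{\alpha/(1-\alpha)}<1$ and $c_1=1/e$. The claim for $1-G_\alpha$ follows at once. The claim for $u_\alpha$ follows by substituting $x=1-\varphi_1(1-p)\in[0,1)$ into the binomial series of $(1-x)^{-\alpha}$. Continuity and monotone convergence extend both series to $p=1$. ∎

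For $0<z\le1$, put

$$Z_n(\alpha,z)=\sum_{b^n}\ \prod_{i:\,b_i=1}z\,\omega_\alpha\big(p_i(b^{i-1})\big),$$

and let $\mu_{\alpha,z}$ be the distribution proportional to the summand. Let $V_\alpha$ be channel (1) with $p_i$ replaced by $q_\alpha(p_i)$. Thus $V_1$ is the channel itself.

**Lemma III.2.** For every CMI channel, an input distribution without feedback induces $\mu_{\alpha,z}$ at the output of $V_\alpha$.

*Proof.* Apply Lemma II.2 to $V_\alpha$, with $w_i(0|s)=1$ and $w_i(1|s)=z\omega_\alpha(p_i)$. Equation (8) holds, also when $p_i=0$, with

$$Q_i(0,0|s)=1,\quad Q_i(1,0|s)=0,\quad Q_i(0,1|s)=-zG_\alpha(p_i),\quad Q_i(1,1|s)=zu_\alpha(p_i). \tag{10}$$

We show by backward induction that $F_i\in\mathcal K_i$. This is true for $F_n=1$. If $F_i\in\mathcal K_i$, separate the sets $S$ that contain $i$ to write

$$F_i=U+(1-b_i)U',\qquad U,U'\in\mathcal K_{i-1}.$$

Then (9) gives

$$F_{i-1}=\begin{cases}z\,u_\alpha(p_i)\,U,&a_i=1,\\ U'+\big(1-zG_\alpha(p_i)\big)U,&a_i=0.\end{cases}$$

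Since $1-zG_\alpha=(1-z)+z(1-G_\alpha)$, Lemma III.1 and (P) place both multipliers of $U$ in $\mathcal K_{i-1}$. Hence $F_{i-1}\in\mathcal K_{i-1}$, and finally $F_0\ge0$. ∎

### B. Capacity without Transmission Cost

**Theorem III.1 (Free energy expression of capacity).** Consider a CMI channel.

(a) For every $n$, identity (2) holds. The bounds (7) hold with $Z=Z_n(1,1)$ and $v=\sum_ip_i(0,\dots,0)\le n$.

(b) If the channel is time-invariant, then

$$\Lambda(\alpha)=\lim_n\frac1n\log Z_n(\alpha,1)=\inf_n\frac1n\log Z_n(\alpha,1)$$

exists. The operational capacities with and without feedback both equal $C=\Lambda(1)$, and the strong converse holds.

*Proof.* (a) The functions $w_i(0|s)=1$ and $w_i(1|s)=\omega(p_i(s))$ are weights for every channel of the form (1). Indeed, (4) is trivial for $a=0$. For $a=1$ it reads $(1-p)\log(1-p)-p\log u_1(p)=0$.

The corresponding second moment is $\frac{1-p}{p}\log^2(1-p)$. It is at most $p$, because $-\log y\le(1-y)/\sqrt y$ on $(0,1]$. Also $p_i(s)\le p_i(0,\dots,0)$. Now combine Lemma III.2, for $\alpha=z=1$, with Theorem II.1.

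(b) Each $p_i$ is nonincreasing in every $b_j$, and $\omega_\alpha$ is nondecreasing. Replacing the first $n$ outputs by zeros in the arguments of the later factors gives $Z_{n+m}(\alpha,1)\le Z_n(\alpha,1)Z_m(\alpha,1)$. Fekete's lemma gives the limit, and (7) gives the rest. ∎

### C. Capacity with Transmission Cost

We impose $\mathbf E|B^n|\le n\kappa$, with $\kappa>0$. In the formulation of [4], this is the cost function $\gamma_i(a_i,b^{i-1})=a_ip_i(b^{i-1})$.

**Theorem III.2.** For every CMI channel, the constrained information capacities are

$$C_n^{noFB}(\kappa)=C_n^{FB}(\kappa)=\min_{0<z\le1}\big\{\log Z_n(1,z)-n\kappa\log z\big\}.$$

*Proof.* Identity (6) can be rewritten as

$$I(A^n\to B^n)=\log Z_n(1,z)-\mathbf E|B^n|\log z-D(P_{B^n}\|\mu_{1,z}).$$

This gives the upper bound for every $z$. If $\mu_{1,1}$ meets the constraint, take $z=1$. Otherwise, by continuity, there is a $z\in(0,1)$ for which $\mu_{1,z}$ meets it with equality. In both cases the input of Lemma III.2 attains the bound. ∎

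### D. Necessity of Complete Monotonicity

An *$f$-network* is a channel (1), of any finite length, with

$$p_i(b^{i-1})=c_i\,f\Big(\sum_{j<i}h_{ji}b_j\Big),\qquad 0<c_i\le1,\quad h_{ji}\ge0.$$

**Theorem III.3 (Necessary and sufficient condition).** Let $f:[0,\infty)\to[0,1]$ be continuous with $f(0)>0$. Then $C_n^{noFB}=C_n^{FB}$ for every $f$-network if and only if

$$f(x)=\int_{[0,\infty)}e^{-tx}\,\nu(dt)$$

for a finite positive measure $\nu$.

*Proof.* See Appendix A. ∎

Thus feedback never helps for the links $e^{-x}$ and $1/(1+x)$. It helps in some network for the logistic link $1/(1+e^x)$ and for the rectified link $(1-x)^+$. Repeating such a network in independent blocks gives a gap between the operational capacities.

### E. Error Exponents

For an input with feedback, write $P(a^n\|b^{n-1})=\prod_iP(a_i|a^{i-1},b^{i-1})$. For $\rho>0$ and $\alpha=1/(1+\rho)$, Gallager's function is

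$$E_{0,n}(\rho,P)=-\log\sum_{b^n}\Xi(b^n)^{1/\alpha},\qquad \Xi(b^n)=\sum_{a^n}P(a^n\|b^{n-1})W(b^n|a^n)^\alpha.$$

In [4] it is evaluated at a fixed input. Here it can be maximized.

**Theorem III.4.** Consider a CMI channel.

(a) The maximum of $E_{0,n}(\rho,P)$, with or without feedback, is $\rho\log Z_n(\alpha,1)$.

(b) Suppose also that the channel is time-invariant, that $p_i$ depends only on the last $m$ outputs, and that $p_1<1$. Put $E_0(\rho)=\rho\Lambda(1/(1+\rho))$. For $0<R<C$, the least error probability $P_e$ with $\lceil e^{nR}\rceil$ messages, with or without feedback, satisfies

$$\sup_{0\le\rho\le1}\{E_0(\rho)-\rho R\}\le\liminf_n\frac{-\log P_e}{n}\le\limsup_n\frac{-\log P_e}{n}\le\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}.$$

The two bounds agree whenever the last supremum is attained in $[0,1]$, and whenever $R\ge E_0(1)$.

*Proof.* See Appendix B. ∎

## IV. Refractory Channels and Spiking Networks

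### A. Discrete Time

**Corollary IV.1.**

(a) Let $p_i=r(k)$, where $k$ is the time since the last received pulse ($k=\infty$ if there is none). Let $r$ be nondecreasing, with values in $[0,1]$ and $r(\infty)>0$. The capacity, with or without feedback, is the positive root of

$$\sum_{k\ge1}\omega(r(k))\,e^{-Ck}=1.$$

(b) Let the uses be the vertices of any finite graph, taken in any order. Suppose a pulse is blocked if an earlier neighbor received one, and otherwise passes with probability $p$. Then

$$C_n^{noFB}=C_n^{FB}=\log\sum_{I\text{ independent}}\omega(p)^{|I|}.$$

*Proof.* (a) The function $\phi(x)=\sum_k\omega(r(k))x^k$ increases continuously from $0$ to $\infty$ on $[0,1)$. Splitting a word at its pulses gives

$$\sum_{n\ge0}Z_n(1,1)x^n=\frac1{1-x}+\frac{\omega(r(\infty))\,x}{(1-x)^2}\sum_{j\ge0}\phi(x)^j.$$

The radius of convergence is $e^{-C}$, and it is the root of $\phi(x)=1$.

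(b) This is (2), since $\omega(0)=0$. ∎

**Remark IV.1.** In case (b) one can see how the encoder dispenses with feedback. It privately draws an independent set $I$ from $\mu$. It sends 0 at every vertex that has a *later* neighbor in $I$. At the other vertices it sends 1 independently with probability $u_1(p)/(1+\omega(p))$. The channel enforces the constraints from the *earlier* neighbors. Together they perform one sweep of the Gibbs sampler started at $I$, so the output again has law $\mu$.

### B. Continuous Time

There are $K$ units. The output is a finite set $\eta\subset[0,T]\times\{1,\dots,K\}$ of spikes. Unit $k$ fires with conditional intensity

$$x_k(t)\,g_k(t,\eta_{<t}),\qquad 0\le x_k(t)\le\lambda,$$

where $\eta_{<t}$ is the set of earlier spikes and $g_k\in[0,1]$. The input $x$ is a measurable function of the message and of time. With feedback it may also depend predictably on the output.

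**Assumptions IV.1.**

(i) For every $t$, $k$ and finite set $\eta$ of spikes before $t$, the function $\zeta\mapsto g_k(t,\zeta)$ on subsets of $\eta$ belongs to $\mathcal K_{|\eta|}$.

(ii) For a fixed number of spikes with fixed labels, $g_k$ is a Borel and almost everywhere continuous function of $t$ and the spike times.

Let $\int d\eta$ denote summation over the number and labels of the spikes, and Lebesgue integration over their ordered times. Put

$$g(\eta)=\prod_{(t,k)\in\eta}g_k(t,\eta_{<t}),\qquad Z_T=\int(\lambda/e)^{|\eta|}g(\eta)\,d\eta.$$

**Theorem IV.1 (Inhibitory spiking networks).** Under Assumptions IV.1, codes of duration $T$ satisfy (7) with $Z=Z_T$ and $v=\lambda KT$. If the gains $g_k$ are also invariant under time shifts, the capacity with or without feedback is $\lim_TT^{-1}\log Z_T$, and the strong converse holds.

*Proof.* See Appendix C. ∎

The theorem covers the inhibitory case of the standard log-linear model of a neural population [19],

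$$g_k(t,\eta)=\exp\Big(-\sum_{(t',j)\in\eta}h_{jk}(t-t')\Big),$$

with Borel, almost everywhere continuous kernels $h_{jk}$ taking values in $[0,\infty]$. Its capacity is the pressure of a one-dimensional gas with $K$ species, pair potential $h$ and activity $\lambda/e$.

**Corollary IV.2.** Let $K=1$ and let the gain be $r(\text{time since the last spike})$, where $r$ is nondecreasing, takes values in $[0,1]$, and has $r(\infty)>0$. The capacity, with or without feedback, is the positive root of (3).

*Proof.* Assumption (i) is Example 2 of Section III, and (ii) holds because $r$ is monotone. With $\hat r$ the Laplace transform of $r$, for $c>0$,

$$\int_0^\infty e^{-cT}Z_T\,dT=\frac1c+\frac{\lambda r(\infty)}{ec^2}\sum_{j\ge0}\Big(\frac\lambda e\hat r(c)\Big)^j.$$

The growth rate of $Z_T$ is the abscissa of convergence, which is the root of (3). ∎

For $r=1$ we recover $C=\lambda/e$. A dead time $\tau$ gives $Ce^{C\tau}=\lambda/e$. Exponential recovery, $r(t)=1-e^{-t/\tau}$, gives

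$$C=\frac{\sqrt{1+4\lambda\tau/e}-1}{2\tau}.$$

## V. Two-Sided Noise and the Two-Dimensional BSSC

### A. Memory Graphs of Bounded Degree

Let the input and output alphabets be the same finite set $\mathbb B$, and fix integers $d,d'\ge1$.

- A *rule* is a family of invertible stochastic matrices $W_s(a,b)=W(b|a,s)$, $s\in\mathbb B^d$.
- A *wiring* specifies the $d$ coordinates of the state at each use. They are distinct earlier outputs or fixed boundary symbols, and each output is read by at most $d'$ later uses.

A rule has unique weights $w(b|s)>0$, and $Q(a,b|s)=w(b|s)W_s^{-1}(b,a)$ satisfies (8). Both depend continuously on the rule. Call the rule *solvable* if, for every wiring of every length, an input without feedback induces $\mu$. Theorem II.1 then applies with $v=O(n)$.

**Theorem V.1.** Fix $d$ and $d'$. The following rules are solvable.

(a) All rules sufficiently close to a given invertible DMC whose capacity achieving input has full support.

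(b) All binary rules sufficiently close to a given rule $W(1|a,s)=a\,p(s)$, where $p\in\mathcal K_d$ and $0<p\le1$.

(c) For $d=d'=2$, all binary rules with $W(1-a|a,s)\le1/40$ for every $a$ and $s$.

*Proof.* See Appendix D. ∎

Part (b) allows a small rate of spontaneous pulses. It also shows that feedback is useless on open sets of channels that are far from memoryless.

### B. The Two-Dimensional BSSC

The BSSC is a binary symmetric channel whose crossover probability is selected by the state $a_i\oplus b_{i-1}$ [4]. Now write an $N\times N$ array row by row, with fixed boundary symbols. Let $b_L$ and $b_U$ be the outputs to the left of and above the current site. The input $a$ is flipped with probability $\beta_{\sigma\tau}$, where $(\sigma,\tau)=(a\oplus b_L,\,a\oplus b_U)$. With a bar denoting the complement, put

$$w_{\sigma\tau}=\exp\left\{-\frac{(1-\beta_{\bar\sigma\bar\tau})H(\beta_{\sigma\tau})-\beta_{\sigma\tau}H(\beta_{\bar\sigma\bar\tau})}{1-\beta_{\sigma\tau}-\beta_{\bar\sigma\bar\tau}}\right\}.$$

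**Corollary V.1.** Suppose the four crossover probabilities are all at most $1/40$, or are all sufficiently close to a given value other than $1/2$. As $N\to\infty$, the capacity per site, with or without feedback, is

$$\begin{aligned}C=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\Big[&\,w_{00}^2+w_{01}^2+w_{10}^2+w_{11}^2-2(w_{00}w_{01}-w_{10}w_{11})\cos\theta_1\\&-2(w_{00}w_{10}-w_{01}w_{11})\cos\theta_2-2(w_{00}w_{11}-w_{01}w_{10})\cos(\theta_1+\theta_2)\Big]d\theta_1d\theta_2.\end{aligned}$$

*Proof.* Theorems V.1 and II.1 reduce the claim to evaluating $\lim N^{-2}\log Z$. Solving (4) gives $w(b|b_L,b_U)=w_{b\oplus b_L,\,b\oplus b_U}$. Write

$$w_{\sigma\tau}=c\exp\{J_1(-1)^\sigma+J_2(-1)^\tau+J_3(-1)^{\sigma+\tau}\}.$$

Up to a boundary factor $e^{O(N)}$, $Z$ is then $c^{N^2}$ times the partition function of the Ising model on the triangular lattice with couplings $J_1,J_2,J_3$. For all real couplings, the limiting log partition function per site of that model is [20], [21]

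$$\log2+\frac1{8\pi^2}\iint\log\Big[\prod_k\cosh2J_k+\prod_k\sinh2J_k-\sum_k\sinh2J_k\cos\theta_k\Big]d\theta_1d\theta_2,$$

where $\theta_3=\theta_1+\theta_2$. Now substitute

$$\sum w_{\sigma\tau}^2=4c^2\Big(\prod_k\cosh2J_k+\prod_k\sinh2J_k\Big),\qquad w_{00}w_{01}-w_{10}w_{11}=2c^2\sinh2J_1,$$

and the two analogous identities for $J_2$ and $J_3$. ∎

If the crossover probability ignores $b_U$, the integral reduces to $\log(w_{00}+w_{10})$, the capacity of the BSSC in [4], [6].

## VI. Conclusions

For channels with completely monotone inhibition, feedback does not increase capacity, and the capacity is a free energy. This holds for memory of any length and strength, in discrete and in continuous time. Among continuous link functions, complete monotonicity is exactly the condition under which feedback is useless in every network.

Our results for two-sided noise need bounded degree and a smallness assumption. The capacity with substantial dark current, and that of the two-dimensional BSSC at all parameters, remain open.

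## Appendix A: Proof of Theorem III.3

If $f$ is a mixture of exponentials, every $f$-network is CMI by Example 1 of Section III, and Theorem III.1 applies.

For the converse we use Hausdorff's theorem [22, Section VII.3]. A sequence $(y_l)$ is the moment sequence of a finite positive measure on $[0,1]$ if and only if $\sum_j(-1)^j\binom kjy_{l+j}\ge0$ for all $k,l\ge0$.

Fix $h>0$, $t\in(0,1]$ and integers $N,m\ge1$, and consider the following $f$-network. The first $N$ uses have $p_i=p:=f(0)/2$. The last $m$ uses have $p_i=(t/m)f(h|b^N|)$. Take the weights from the proof of Theorem III.1(a). The marginal of $\mu$ on $b^N$ is proportional to $\omega(p)^{|b^N|}\Phi_m(|b^N|)$, where

$$\Phi_m(l)=\big[1+\omega(tf(hl)/m)\big]^m.$$

Since $\omega(x)\le x$, we have $1\le\Phi_m\le e$.

*Feedback attains $\log Z$.* Under $\mu$, the conditional odds of $B_i=1$ given the past are at most $e\,\omega(p_i)$ for $i\le N$, and equal $\omega(p_i)$ for $i>N$. Also $e\,\omega(x)(1-x)=e\,xG_1(x)\le x$. So the conditional probability of $B_i=1$ is at most $p_i$, and an encoder with feedback can produce it. By (6), $C_{N+m}^{FB}=\log Z$.

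*The input without feedback.* By hypothesis and (6), an input without feedback induces $\mu$. The first $N$ uses form an invertible DMC, so the law of $A^N$ is determined by that of $B^N$. By (10), a word with $l$ ones and $k=N-l$ zeros has probability equal to a positive multiple of

$$\sum_{j=0}^k\binom kj(-G)^j\Phi_m(l+j),\qquad G=G_1(p)>0.$$

This sum is therefore nonnegative. Let $m\to\infty$, so that $\Phi_m(l)\to\Phi(l)=\exp\{tf(hl)/e\}$.

Since $N$ is arbitrary, Hausdorff's theorem applies to $G^l\Phi(l)$. Thus $\Phi$ is the moment sequence of a positive measure on $[0,1/G]$. As $\Phi$ is bounded, this measure has no mass above 1. Hence

$$\sum_j(-1)^j\binom kj\exp\{tf(h(l+j))/e\}\ge0.$$

*The link function.* For $k\ge1$, divide by $t$ and let $t\to0$. Together with $f\ge0$, this shows that $(f(hl))_{l\ge0}$ is a moment sequence on $[0,1]$. After a change of variable,

$$f(hl)=\int_{[0,1]}\xi^{hl}\,\nu_h(d\xi),$$

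where $\nu_h$ has mass $f(0)$. Let $\nu_0$ be a weak subsequential limit along $h=2^{-1},2^{-2},\dots$. Then $f(x)=\int\xi^x\nu_0(d\xi)$ for dyadic $x>0$, and hence for all $x>0$. Continuity of $f$ at zero gives $\nu_0(\{0\})=0$. The image of $\nu_0$ under $\xi\mapsto-\log\xi$ is the required measure. ∎

## Appendix B: Proof of Theorem III.4

(a) Let $w_\alpha(b^n)$ be the summand of $Z_n(\alpha,1)$. Since $p^\alpha\omega_\alpha(p)^{1-\alpha}=q_\alpha(p)$, we have

$$V_\alpha(b^n|a^n)=W(b^n|a^n)^\alpha w_\alpha(b^n)^{1-\alpha}.$$

Thus $\Xi w_\alpha^{1-\alpha}$ is the output distribution of $V_\alpha$ under $P$. By Hölder's inequality,

$$1=\sum\Xi w_\alpha^{1-\alpha}\le\Big(\sum\Xi^{1/\alpha}\Big)^\alpha Z_n(\alpha,1)^{1-\alpha},$$

which is $E_{0,n}\le\rho\log Z_n(\alpha,1)$.

For the input of Lemma III.2, $\Xi=w_\alpha^\alpha/Z_n(\alpha,1)$. This holds also where $w_\alpha=0$, since such outputs are impossible. So equality is attained without feedback.

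(b) The lower bound follows from (a) and Gallager's bound $P_e\le(M-1)^\rho e^{-E_{0,n}(\rho,P)}$, $0\le\rho\le1$ [23, Theorem 5.6.1].

For the upper bound we use the sphere packing bound for DMCs with feedback [24], in the following form. Suppose a DMC has an output letter that is possible under every input, and has maximized Gallager function $E_0'$. At every rate $R'$ strictly between zero and capacity, its error exponent with feedback is at most $\sup_{\rho\ge0}\{E_0'(\rho)-\rho R'\}$. This bound is continuous in $R'$.

Consider the DMC whose inputs are the deterministic feedback strategies for $N$ uses of our channel, and whose output is $B^N$. The zero word is always a possible output. Its capacity is $\log Z_N(1,1)\ge NC$, and by (a), $E_0'(\rho)=\rho\log Z_N(\alpha,1)$.

Divide time into blocks of length $N$, each followed by a gap of length $m$. A gap filled with zeros returns the channel to its initial state. Hence $Z_{k(N+m)}(\alpha,1)\ge Z_N(\alpha,1)^k$, and so $E_0'(\rho)\le(N+m)E_0(\rho)$.

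Given a feedback code of length $n$, pad it to $k=\lceil n/(N+m)\rceil$ periods. Run its encoder and decoder with zeros supplied as the outputs in the gaps. This yields a feedback code of length $k$ for the DMC, with some error probability $P_e'$. Each output zero has conditional probability at least $1-p_1$, so

$$P_e\ge(1-p_1)^{km}P_e'.$$

The rate of the new code tends to $(N+m)R$, which is below $NC$ for large $N$. Therefore

$$\limsup_n\frac{-\log P_e}{n}\le\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}+\frac{m}{N+m}\log\frac1{1-p_1}.$$

Let $N\to\infty$.

Finally, for an input without feedback, $E_{0,n}(\rho,P)$ is concave in $\rho$ and vanishes at zero [23, Theorem 5.6.3]. So $E_0(\rho)/\rho$ is nonincreasing. If $R\ge E_0(1)$, all terms with $\rho\ge1$ are nonpositive, and the two suprema agree. ∎

## Appendix C: Proof of Theorem IV.1

Given the message, the output has density [25, Sections 7.2–7.3]

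$$g(\eta)\,e^{-\Gamma}\prod_{(t,k)\in\eta}x_k(t),\qquad \Gamma=\sum_k\int_0^Tx_k(t)g_k(t,\eta_{<t})\,dt. \tag{11}$$

*Converse.* Let $\mu(\eta)=(\lambda/e)^{|\eta|}g(\eta)/Z_T$ and $L=|\eta|-\Gamma$. Since $x_k\le\lambda$, the density (11) is at most $Z_Te^L\mu(\eta)$. The variable $L$ is the terminal value of a compensated counting process, so $\mathbf EL=0$ and $\mathbf EL^2=\mathbf E\Gamma\le\lambda KT$. The converse argument of Theorem II.1 now applies unchanged.

*Achievability.* Divide $[0,T]$ into slots of length $\delta\le1/(2\lambda)$. Define a discrete channel with uses $(l,k)$, in lexicographic order, by

$$p_{l,k}=\lambda\delta\,g_k\big(l\delta,\ \{(l'\delta,k'):l'<l,\ b_{l',k'}=1\}\big).$$

It is CMI by Assumption (i). So (7) holds for it with $v=\lambda KT$ and its own partition function $Z^\delta$.

To an input word $a$, associate the waveform that equals $\lambda a_{l,k}$ on slot $l$ of unit $k$. Turn the discrete output into a spike pattern by placing each pulse uniformly in its slot. We compare the density of this pattern with (11).

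Fix $\eta$ with distinct spike times. For small $\delta$, its spikes occupy distinct slots. The density of the discrete model at $\eta$ is then

$$g^\delta(\eta)\,e^{-\Gamma^\delta+O(\delta)}\prod_{(t,k)\in\eta}x_k(t).$$

Here the superscript means that, in the gains, all times are rounded down to the grid and only spikes in earlier slots are counted. The term $O(\delta)$ is uniform in $a$.

By Assumption (ii), Fubini's theorem and bounded convergence, for almost every $\eta$,

$$g^\delta(\eta)\to g(\eta),\qquad |\Gamma^\delta-\Gamma|\le\lambda\sum_k\int_0^T|g_k^\delta-g_k|\,dt\to0.$$

Hence the difference of the two densities tends to zero almost everywhere, uniformly in $a$. Both densities are at most $\lambda^{|\eta|}$, and $\int\lambda^{|\eta|}d\eta=e^{\lambda KT}$. By dominated convergence, their total variation distance tends to zero uniformly in $a$.

Similarly, $Z^\delta$ is the integral, over patterns with at most one spike per use, of the product of $\omega(p_{l,k})/\delta$ over the occupied uses. Since $\omega(p)\le p$ and $\omega(p)/p\to1/e$ as $p\to0$, the same domination gives $Z^\delta\to Z_T$.

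Take $\epsilon'<\epsilon$. For small $\delta$, any code without feedback that has error $\epsilon'$ on the discrete channel has error at most $\epsilon$ on the continuous one, when the decoder records which uses contain a spike. Letting $\delta\to0$ and then $\epsilon'\uparrow\epsilon$ proves the lower bound in (7).

Under shift invariance, $Z_{T+T'}\le Z_TZ_{T'}$, as in Theorem III.1(b). Also $0\le\log Z_T\le\lambda KT/e$. So $T^{-1}\log Z_T$ converges, and (7) completes the proof. ∎

## Appendix D: Proof of Theorem V.1

Let $\Psi$ be a basis of $\mathbb R^{\mathbb B}$ consisting of nonnegative functions. The products $\psi_1(s_1)\cdots\psi_d(s_d)$, with $\psi_j\in\Psi$, form a basis of the functions on $\mathbb B^d$. Let $\mathcal C$ be the cone they generate. Its interior consists of the functions whose coefficients are all positive.

**Claim.** The rule is solvable if

$$\Phi_{a,\chi}(s):=\sum_bQ(a,b|s)\chi(b)\in\mathcal C$$

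for every $a$ and every product $\chi$ of at most $d'$ members of $\Psi$. Repetitions and the empty product are allowed.

To see this, we show by backward induction that $F_i$ in (9) is a nonnegative combination of functions $\prod_{j\le i}\chi_j(b_j)$. Here $\chi_j$ is a product of members of $\Psi$, one for each use after $i$ that reads $b_j$. This holds for $F_n=1$. One step of (9) replaces $\chi_i(b_i)$ by $\Phi_{a_i,\chi_i}$ evaluated at the state of use $i$. Expanding this function in $\mathcal C$ adds one factor for each output read at use $i$, and boundary symbols contribute nonnegative constants. Thus $F_0\ge0$, and Lemma II.2 proves the claim.

There are finitely many functions $\Phi_{a,\chi}$, and they are continuous in the rule. For (a) and (b) it therefore suffices to choose $\Psi$ so that they are all interior to $\mathcal C$ at the given rule.

(a) Take $\Psi=\{1+\delta\mathbf 1_{\{c\}}:c\in\mathbb B\}$ with $\delta>0$. The members of $\Psi$ sum to a constant, so positive constants are interior to $\mathcal C$.

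Let $C_0$ and $\pi^*$ be the capacity and optimal input of the DMC. Since $\pi^*$ has full support, the Kuhn–Tucker conditions show that $w$ is $e^{C_0}$ times the optimal output distribution. Each $\Phi_{a,\chi}$ is constant in $s$, and tends to $e^{C_0}\pi^*(a)>0$ as $\delta\to0$. A small $\delta$ suffices.

(b) Write functions on $\{0,1\}$ as pairs, and take $\Psi=\{(1,\delta),(1,2^{1/d'})\}$. Each $\chi$ has the form $(1,z)$ with $0\le z\le2$, and by (10),

$$\Phi_{1,\chi}=z\,u_1(p),\qquad \Phi_{0,\chi}=(1-z/e)+z\big(1/e-G_1(p)\big).$$

By Lemma III.1 and (P), the functions $u_1(p)$ and $\Phi_{0,\chi}$ are strictly positive members of $\mathcal K_d$.

First let $\delta=0$. Then $(1,0)\in\Psi$, and $(1,1)$ is a strictly positive combination of the two members of $\Psi$. Hence $\mathcal K_d\subseteq\mathcal C$, and positive constants are interior. A strictly positive $F\in\mathcal K_d$ has $c_\emptyset=F(1,\dots,1)>0$, so it is interior too.

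By continuity, $u_1(p)$ and the functions $\Phi_{0,\chi}$ remain interior for small $\delta>0$. For such $\delta$ we have $z>0$, so the functions $\Phi_{1,\chi}$ are interior as well.

(c) Take $\Psi=\{(3,1),(1,3)\}$. Up to relabeling, each coefficient of a function $F$ on $\{0,1\}^2$ is

$$\tfrac1{64}\big(9F_{00}-3F_{01}-3F_{10}+F_{11}\big).$$

So $F\in\mathcal C$ whenever $10\min F\ge6\max F$.

Fix $s$, and write $\beta_a=W(\bar a|a,s)$, $\Delta=1-\beta_0-\beta_1$ and $w_a=w(a|s)$. Then $\beta_a/\Delta\le1/38$ and $1\le(1-\beta_{\bar a})/\Delta\le39/38$. Solving (4) gives

$$-\log w_a=\frac{(1-\beta_{\bar a})H(\beta_a)-\beta_aH(\beta_{\bar a})}{\Delta}.$$

This is nonnegative, because $H(x)/x$ is decreasing and $H(\beta_{\bar a})=H(1-\beta_{\bar a})$. It is at most $\frac{39}{38}H(\frac1{40})<0.121$. Thus $0.88<w_a\le1$.

Since $\chi(\bar a)/\chi(a)\le9$,

$$\frac{\Phi_{a,\chi}(s)}{\chi(a)}=w_a\frac{1-\beta_{\bar a}}{\Delta}-\frac{\chi(\bar a)}{\chi(a)}\,w_{\bar a}\frac{\beta_{\bar a}}{\Delta}\in\Big[0.88-\tfrac9{38},\ \tfrac{39}{38}\Big]\subset[0.64,\ 1.03].$$

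As $10(0.64)>6(1.03)$, the claim applies. ∎
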